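# MULTIPARAMETRIC LINEAR PROGRAMMING WITH PARAMETERS IN THE MATRIX

Claude

*Autonomous unpublished manuscript*

The general multiparametric linear programming (MLP) problem is to maximize $z=c^T(\lambda)x$ subject to $A(\lambda)x=b(\lambda)$, $x\ge0$, where the vector-parameter $\lambda\in[0,1]^s$ may enter every coefficient. We take $s$ fixed, the matrix bounded, and the data Lipschitz in $\lambda$.

The region of a basis consists of those $\lambda$ for which it is optimal. For constant $A$, Gal and Nedoma showed how to cover the set $K$ of solvable $\lambda$ by nonoverlapping regions. The number of regions can be exponential.

Let $b$ and $c$ be perturbed by uniform noise of size $\sigma$, and consider the optimal bases whose primal and dual solutions are bounded by $U\ge\sigma$. We show that their expected number is at most $(U/\sigma)^{3s/2}$ times a polynomial in the size and the Lipschitz constant. A graph search finds them all, and the expected number of linear programs it solves obeys a bound of the same form. An example with affine data shows that the exponent $3s/2$ cannot be lowered. If instead $A$ and $c$ are perturbed, and the data are normalized with $b(\lambda)$ bounded away from zero, the whole of $K$ is covered without any bound $U$, with exponent $3s/2+3$.

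## 1. Introduction

Yields, efficiencies and interest rates enter a linear model through its matrix, and they are seldom better known than capacities or prices. A parametric analysis should therefore allow all three kinds of data to vary together.

Gal and Nedoma [9] treat affine parameters in the right-hand sides or in the prices. Their main theorem (Theorem 2.5 there) joins an optimal basis for one feasible parameter to an optimal basis for any other by a path of neighboring bases. A graph search therefore covers $K$. The proof uses the convexity of $K$, which is lost when the matrix varies. For instance, the system $x_1=\lambda$, $(1-\lambda)x_1+x_2=2/9$, $x\ge0$ is solvable on $[0,1/3]\cup[2/3,1]$.

For a constant matrix, later methods handle degeneracy and quadratic objectives, and some run in time linear in the number of regions of a symbolically perturbed problem (see [2], [6], [11]). That number can be exponential even for $s=1$ [14], although it is polynomial for special polytopes [12]. For parameters in the matrix, finite methods are given in [1], and worst-case complexity is studied in [5].

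Smoothed analysis [17] bounds the expected number of bases after a small random perturbation. The bounds in [3], [4], [7], [10], [17] concern one parameter and a matrix that does not depend on it. We know of no polynomial smoothed bound when the parameter enters the matrix, even for $s=1$.

This paper gives such a bound for every fixed $s$, together with a solution method. §2 extends the path theorem to continuous dependence of all data, after the variables and multipliers have been confined to a box. It then proves the main result, Theorem 2.4, in which only $b$ and $c$ are perturbed and the solutions are bounded by $U$. §3 removes $U$ when the matrix is perturbed. §4 constructs an affine problem that attains the exponent $3s/2$.

The counts refer to the perturbed problem. Sharpness is claimed for the exponent of the noise in Theorem 2.4, over the class of problems in which $A$ may depend on $\lambda$. It is not claimed for constant $A$ or for the powers of $n$.

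Several ideas are borrowed. That large slacks and large reduced costs keep bases apart is used in [3], [4] and, in polar form, in [10]. The change of variables in Lemma 2.1 is Minty's [13]. Moving through lower-dimensional regions one position at a time appears in [2]. The example combines product variables as in [16] with a folding construction of the kind used in [10], [14].

## 2. The Multiparametrization of All Data

### 2.1. Notation

The problem is to

$$\text{maximize } c^T(\lambda)x\quad\text{subject to}\quad A(\lambda)x=b(\lambda),\quad x\ge0, \tag{2.1}$$

where $\lambda\in[0,1]^s$ and $A$ is an $(m,n)$ matrix with $m\le n$. Put $d=m+n$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the largest absolute row sum of a matrix. Put $\|A\|_*=\max(\|A\|,\|A^T\|)$.

An index $\rho$ is a set of $m$ columns, and $B(\lambda)$ is the matrix they form. We call $\rho$ optimal for $\lambda$ if $B(\lambda)$ is regular and

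$$x_\rho=B^{-1}b\ge0,\qquad A^Tu\ge c,\quad\text{where } u=B^{-T}c_\rho .$$

Let $R_\rho$ be the set of such $\lambda$. Let $R_\rho^U\subset R_\rho$ be the part on which $\|x_\rho\|\le U$ and $\|u\|\le U$. Write $K=\bigcup R_\rho$ and $K^U=\bigcup R^U_\rho$. Let $S$ and $S^U$ be the sets of indices with $R_\rho\ne\emptyset$ and $R^U_\rho\neq\emptyset$, respectively.

Where $A(\lambda)$ has rank $m$, we have $\lambda\in K$ exactly when (2.1) has a finite optimum. If $U$ bounds all optimal solutions, then $K^U=K$. Two regions *do not overlap* if their intersection has Lebesgue measure zero.

**Assumption (A).** We have $b(\lambda)=\bar b(\lambda)+\xi$ and $c(\lambda)=\bar c(\lambda)+\xi'$. The elements of $\xi,\xi'$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le U$. They are drawn once, for all $\lambda$. Further, $\|A(\lambda)\|_*\le1$, and for some $L>0$,

$$\|A(\lambda)-A(\lambda')\|_*+U^{-1}\|(\bar b,\bar c)(\lambda)-(\bar b,\bar c)(\lambda')\|\le L\|\lambda-\lambda'\| .$$

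The matrix is not perturbed, and no assumption is made on feasibility or degeneracy.

### 2.2. Basic Theorems and Definitions

We first work with an auxiliary problem that is always solvable. Let $\Omega=\prod_{i=1}^d[l_i,1]$, where each $l_i$ is $0$ or $-1$. A $(d,d)$ matrix $M$ is *monotone* if $w^TMw\ge0$ for all $w$.

**Definition 2.1.** An *extended index* is a vector $\pi\in\{-,0,+\}^d$. A pair $(w,y)\in\Omega\times E^d$ *conforms* to $\pi$ if, for every $i$,

- $w_i=l_i$ and $y_i\ge0$ when $\pi_i=-$;
- $y_i=0$ when $\pi_i=0$;
- $w_i=1$ and $y_i\le0$ when $\pi_i=+$.

The *cell* of $\pi$ is the convex polyhedron

$$C_\pi(M)=\{y-Mw:\ (w,y)\text{ conforms to }\pi\}.$$

If $(w,Mw+q)$ conforms to $\pi$, we say that $w$ is a *solution* for $(M,q)$ and that $\pi$ is *realized* by $(M,q)$.

The solutions are those of the variational inequality for $Mw+q$ on $\Omega$. For monotone $M$ they form a nonempty convex set [8].

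To apply this to (2.1), take $w=(x,u)/U$, $\Omega=[0,1]^n\times[-1,1]^m$, and

$$M(\lambda)=\begin{pmatrix}0&A^T(\lambda)\\-A(\lambda)&0\end{pmatrix},\qquad q(\lambda)=\frac1U\begin{pmatrix}-c(\lambda)\\ b(\lambda)\end{pmatrix}. \tag{2.2}$$

This $M$ is monotone, and $\|M\|=\|A\|_*$. Let $\pi(\rho)$ equal $-$ at the nonbasic variables and $0$ elsewhere. If $\lambda\in R^U_\rho$, then $\pi(\rho)$ is realized by $(M(\lambda),q(\lambda))$. The map $\rho\mapsto\pi(\rho)$ is one-to-one.

**Definition 2.2.** The graph generated by a family $(M(\theta),q(\theta))$, $\theta\in\Theta$, has as nodes the extended indices realized for some $\theta$. Two nodes are *neighbors* if they differ in exactly one position and are realized by the same $\theta$ with the same solution.

**THEOREM 2.1.** *Let $\Theta$ be a compact connected metric space. Let $M(\theta)$ and $q(\theta)$ be continuous, with every $M(\theta)$ monotone. Then the generated graph is connected.*

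PROOF. The set $\Sigma$ of pairs $(\theta,w)$, with $w$ a solution for $\theta$, is compact. Suppose it splits into two disjoint nonempty closed parts. Each fiber is nonempty and convex, so it lies in one part. The projections of the two parts then split $\Theta$, which is impossible. Hence $\Sigma$ is connected.

The pairs that realize a given node form a closed subset of $\Sigma$, and these finitely many subsets cover $\Sigma$. Any two nodes are therefore joined by a chain in which consecutive subsets meet. A pair that conforms to both $\pi$ and $\pi'$ conforms to every vector whose elements are taken from $\pi$ or $\pi'$. So one can pass from $\pi$ to $\pi'$ one position at a time. Q.E.D.

We now count nodes. Through the proof of Theorem 2.2, fix a monotone $M$ with $\|M\|\le1$, a vector $\bar q$, and $0<\sigma\le1$. Put

$$r=\frac{\sigma^{3/2}}{100\,d^2},\qquad \eta=\frac{\sigma}{4d},\qquad \sigma'=\sigma+r+2\eta\le2\sigma,\qquad Q_t=\bar q+[-t,t]^d . \tag{2.3}$$

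For $I\subset\{1,\dots,d\}$, let $P_I$ be the projection that deletes the coordinates in $I$. Volumes of projections are taken in dimension $d-|I|$, and a point has $0$-dimensional volume $1$.

**Definition 2.3.** The *core* $C'_\pi\subset C_\pi$ consists of the vectors $y-Mw$ for which $(w,y)$ conforms to $\pi$ and, in addition,

- $|y_i|\ge\eta$ whenever $\pi_i\ne0$;
- $l_i+\eta/2\le w_i\le1-\eta/2$ whenever $\pi_i=0$.

**LEMMA 2.1.** *If $|I|=k$, then*

$$\sum_\pi \operatorname{vol}P_I(C'_\pi\cap Q_{\sigma'})\le(2\sigma')^{d-k}\bigl(17d\sqrt{k/\sigma}\bigr)^k ,$$

*where the last factor is $1$ for $k=0$.*

PROOF. Let $\pi\ne\pi'$, $q\in C'_\pi$ and $q'\in C'_{\pi'}$, with pairs $(w,y)$ and $(w',y')$ as in Definition 2.3. By Definition 2.1,

$$(w_i-w_i')y_i\le0\quad\text{and}\quad(w_i'-w_i)y_i'\le0\quad\text{for all } i .$$At a position where $\pi_i\ne\pi_i'$ we may suppose $\pi_i\ne0$. There $|y_i|\ge\eta$ and $|w_i-w_i'|\ge\eta/2$. Summing over $i$ and using monotonicity gives

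$$(w-w')^T(q-q')\le(w-w')^T(y-y')\le-\eta^2/2. \tag{2.4}$$

Consider one fiber of $P_I$ in $Q_{\sigma'}$, and choose a point $q$ of the fiber from each core that meets it. If $k=0$, then (2.4) allows at most one such core. If $k\ge1$, assign to each chosen point the vector

$$v=\frac{q_I-\bar q_I}{2\sigma}-w_I\in[-2,2]^k .$$

For two chosen points, (2.4) gives an $i\in I$ with $(w_i-w_i')(q_i-q_i')\le-\eta^2/(2k)$. The inequality $(\alpha-\beta)^2\ge-4\alpha\beta$ then yields $|v_i-v_i'|\ge h$, where $h=\eta/\sqrt{k\sigma}$.

The cubes of side $h$ centered at the vectors $v$ thus have disjoint interiors. Their number is at most

$$(1+4/h)^k=\bigl(1+16d\sqrt{k/\sigma}\bigr)^k\le\bigl(17d\sqrt{k/\sigma}\bigr)^k .$$

Integrating over the fibers proves the lemma. Q.E.D.

**LEMMA 2.2.** *Let $D_\pi=C_\pi\cap Q_{\sigma+r}$. For all $\pi$ and $I$,*

$$\operatorname{vol}P_I(D_\pi)\le\tfrac43\operatorname{vol}P_I(C'_\pi\cap Q_{\sigma'}).$$

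PROOF. We may assume that there is a point $q^0\in D_\pi$, with conforming pair $(w^0,y^0)$. Obtain $w^*$ from $w^0$ by moving each element with $\pi_i=0$ to the midpoint of $[l_i,1]$. Obtain $y^*$ from $y^0$ by adding $1$ where $\pi_i=-$ and subtracting $1$ where $\pi_i=+$. Then $q^*=y^*-Mw^*$ satisfies $\|q^*-q^0\|\le2$.

For $q\in D_\pi$, the point $(1-\eta)q+\eta q^*$ lies in $C'_\pi$, as one sees by taking the same combination of the pairs. It also lies within $2\eta$ of $(1-\eta)q+\eta q^0\in Q_{\sigma+r}$, and hence in $Q_{\sigma'}$.

So $C'_\pi\cap Q_{\sigma'}$ contains a translate of $(1-\eta)D_\pi$. Finally, $(1-\eta)^{d-|I|}\ge1-d\eta\ge3/4$. Q.E.D.

**THEOREM 2.2.** *Let $q$ be uniform on $Q_\sigma$. The expected number of cells $C_\pi(M)$, of all dimensions, that meet $q+[-r,r]^d$ is less than $5$.*

PROOF. For a compact convex set $D$ we have the classical formula

$$\operatorname{vol}(D+[-r,r]^d)=\sum_I(2r)^{|I|}\operatorname{vol}P_I(D). \tag{2.5}$$

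It follows by induction, since adding a segment of length $2r$ in the $i$th direction increases the volume by $2r\operatorname{vol}P_{\{i\}}(D)$.

If $C_\pi$ meets $q+[-r,r]^d$, then $q\in D_\pi+[-r,r]^d$. By (2.5) and the two lemmas, the expectation is at most

$$(2\sigma)^{-d}\sum_\pi\operatorname{vol}(D_\pi+[-r,r]^d)\le\frac43\Bigl(\frac{\sigma'}{\sigma}\Bigr)^d\sum_{k=0}^d\binom dk\Bigl(\frac{17\,r\,d\sqrt k}{\sigma^{3/2}}\Bigr)^k .$$

Since $\binom dk k^{k/2}\le(ed)^k$, the last sum is at most $\sum_k(0.17e)^k<2$. Also $(\sigma'/\sigma)^d\le e^{0.51}<1.7$. The product is less than $5$. Q.E.D.

The theorem counts cells in a whole $d$-dimensional neighborhood of $q$. The displacement of $q$ may therefore depend on the noise and on the solution itself. This is what allows the matrix to vary.

**THEOREM 2.3.** *For $\lambda\in[0,1]^s$ let $M(\lambda)$ be monotone with $\|M(\lambda)\|\le1$. Let $q(\lambda)=\bar q(\lambda)+\xi$, where $\xi$ is uniform on $[-\sigma,\sigma]^d$ and $0<\sigma\le1$. Suppose that, for some $L>0$,*

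$$\|M(\lambda)-M(\lambda')\|+\|\bar q(\lambda)-\bar q(\lambda')\|\le L\|\lambda-\lambda'\| .$$

*Divide $[0,1]^s$ into $N^s$ equal cubes, where $N=\lceil50Ld^2\sigma^{-3/2}\rceil$. For each center $\lambda^0$, let $T(\lambda^0)$ be the set of $\pi$ such that $C_\pi(M(\lambda^0))$ meets $q(\lambda^0)+[-r,r]^d$.*

*Then every node of the generated graph lies in some $T(\lambda^0)$, and*

$$\mathbb E\sum_{\lambda^0}|T(\lambda^0)|<5N^s .$$

PROOF. Let $\pi$ be realized at $\lambda$ with solution $w$, and let $\lambda^0$ be the nearest center. Put

$$q'=q(\lambda)+\bigl(M(\lambda)-M(\lambda^0)\bigr)w .$$

Then $M(\lambda^0)w+q'=M(\lambda)w+q(\lambda)$, so $q'\in C_\pi(M(\lambda^0))$. Since $\|w\|\le1$, we have $\|q'-q(\lambda^0)\|\le L/(2N)\le r$. Thus $\pi\in T(\lambda^0)$. Now apply Theorem 2.2 at each center. Q.E.D.

*Note 1.* Apply Theorems 2.1 and 2.3 to the segment between two fixed parameters. Every node realized at one end is then joined to every node realized at the other, within a subgraph of expected size less than $5N$. This is a quantitative counterpart of the path theorem of [9].

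*Note 2.* Theorems 2.1–2.3 also apply to convex quadratic programs. The Hessian, which may depend on $\lambda$, occupies the upper left block of $M$ in (2.2).

### 2.3. The Solution Method

Use (2.2), so that the noise has size $\sigma/U$, and define $r$ and $N$ accordingly. At each center $\lambda^0$ carry out two phases.

*Phase 1.* Find a saddle point of $c^Tx+u^T(b-Ax)$ over $0\le x_j\le U$, $|u_i|\le U$, with the data taken at $\lambda^0$. This requires one linear program together with its dual. The saddle point gives a solution $w$, and hence a first node of $T(\lambda^0)$.

*Phase 2.* Take a listed node that has not been explored. For each of the $2d$ vectors $\pi$ that differ from it in one position, test the linear system

$$(w,y)\text{ conforms to }\pi,\qquad\|y-M(\lambda^0)w-q(\lambda^0)\|\le r .$$

If the system is solvable and $\pi$ is new, add $\pi$ to the list. Stop when every listed node has been explored.

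At the end, output each $\rho$ for which $\pi(\rho)$ was listed at some center.

**THEOREM 2.4.** *Under Assumption (A), put $N=\lceil50Ld^2(U/\sigma)^{3/2}\rceil$.*

1. *The output always contains $S^U$. The regions $R^U_\rho$ of its members therefore cover $K^U$.*
2. *With probability one, no two regions overlap.*
3. *The expected size of the output is less than $5N^s$. The expected number of linear programs solved, each with $O(d)$ variables and constraints, is at most $(1+10d)N^s$.*
4. *If the data are polynomials in $\lambda$ of degree at most $D\ge1$, the output can be reduced to exactly $S^U$ with $(dD)^{O(s)}$ arithmetic operations per member.*

PROOF. Apply Theorem 2.1 with the constant matrix $M(\lambda^0)$ and $\Theta=q(\lambda^0)+[-r,r]^d$. It shows that Phase 2 lists exactly $T(\lambda^0)$. The two phases solve at most $1+2d|T(\lambda^0)|$ linear programs. Parts 1 and 3 now follow from Theorem 2.3.

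For part 2, fix $\lambda$. If $\rho$ and another index are both optimal, then some basic variable or some nonbasic reduced cost of $\rho$ vanishes. Each of these quantities is a nonconstant affine function of the noise, so the event has probability zero. Fubini's theorem gives part 2.

For part 4, Cramer's rule describes $R_\rho^U$ within $[0,1]^s$ by $O(d)$ sign conditions on polynomials of degree $O(mD)$. These polynomials can be computed by interpolation. The solvability of $t$ sign conditions of degree at most $D'\ge2$ in $s$ variables can be decided with $(tD')^{O(s)}$ operations [15]. Q.E.D.

*Note.* The theorem holds for Gaussian noise of standard deviation $\sigma$, with $\sigma$ replaced by $h=\sigma/\sqrt d$ and the expectations multiplied by $e^{1/6}$. Indeed, let $\varphi$ be the normal density and let $Z$ be uniform on $[-h,h]$. Jensen's inequality gives $\mathbb E\varphi(t-Z)\ge e^{-1/(6d)}\varphi(t)$. So the density of the Gaussian noise is at most $e^{1/6}$ times that of Gaussian plus uniform noise, and the Gaussian part can be absorbed into $\bar b,\bar c$.

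## 3. The Problem without a Bound on the Solutions

Near the boundary of $K$ the solutions may be arbitrarily large. If the matrix is perturbed as well, one of its columns can take the role of $b$ and one of its rows the role of $c$. The bound $U$ then becomes unnecessary.

**Assumption (B).** The elements of $\bar A(\lambda)$ and $\bar c(\lambda)$ have modulus at most $1$, and $1/2\le\|b(\lambda)\|\le1$. Every element of $\bar A,\bar c,b$ is $L$-Lipschitz. We obtain $A$ and $c$ by adding to each element of $\bar A$ and $\bar c$ an independent variable, uniform on $[-\sigma,\sigma]$, where $0<\sigma\le1$.

**THEOREM 3.1.** *Under Assumption (B), put $N=\lceil50(3L+2)d^2(2n/\sigma)^{3/2}\rceil$. Then*

$$\mathbb E|S|\le10\,n(m+1)N^{s+2}.$$

*A list containing $S$ can be computed with an expected number of at most $2n(m+1)(1+10d)N^{s+2}$ linear programs. Its regions cover $K$, and with probability one they do not overlap.*

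PROOF. Let $V(\lambda)$ be $A(\lambda)$ with the row $c^T(\lambda)$ appended. Its elements have modulus at most $2$.

Suppose $\rho$ is optimal for $\lambda$. Its basic solution is nonzero, because $b\ne0$. Scale this solution so that its largest element is $x_{j_0}=1$. Then

$$Vx=\binom{t\,b(\lambda)}{\zeta}=:g\qquad\text{for some } 0<t\le4n,\quad|\zeta|\le2n .$$

Scale $(u,-1)$ by a positive factor to a vector $\hat u$ with $\|\hat u\|=1$. Choose $i_0$ with $\hat u_{i_0}=\epsilon=\pm1$. Let $w$ consist of the $x_j$ with $j\ne j_0$ and the $\hat u_i$ with $i\ne i_0$. Let $y$ consist of the corresponding quantities

$$\sum_{i\ne i_0}V_{ij}\hat u_i+\epsilon V_{i_0j}\quad(j\ne j_0),\qquad g_i-V_{ij_0}-\sum_{j\ne j_0}V_{ij}x_j\quad(i\ne i_0).$$

The first group are the scaled reduced costs, and the second group vanish. Hence $(w,y)$ conforms to the extended index that is $-$ at the nonbasic variables and $0$ elsewhere. This extended index and $j_0$ determine $\rho$.

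Now fix $(j_0,i_0,\epsilon)$. Then $y=Mw+q$ with $M$ skew-symmetric and $\|M\|\le2n$. The noise in $q$ comes from row $i_0$ and column $j_0$, so it is uniform on a cube and independent of $M$.

Condition on the noise in $M$, and divide $M$ and $q$ by $2n$. Regard $t/(4n)$ and $(\zeta+2n)/(4n)$ as two further parameters in $[0,1]$. The Lipschitz constants of $M$ and $q$ are then at most $L/2$ and $5L/2+2$. Theorem 2.3 and the two phases of §2.3 apply, with $s+2$ parameters and noise $\sigma/(2n)$. Summing over the $2n(m+1)$ triples gives both bounds.

For fixed $\lambda$, a basic variable can vanish only if $b(\lambda)\neq0$ lies in the span of $m-1$ random columns. This has probability zero, as has the vanishing of a nonbasic reduced cost. Nonoverlapping follows as in Theorem 2.4. Q.E.D.

## 4. An Example That Attains the Exponent

**THEOREM 4.1.** *Fix $s\ge1$. For every sufficiently large integer $k$ there are a problem (2.1) with $n=O(k^24^k)$ and a number $0<\sigma\le2^{-k^2}$ with the following properties.*

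1. *All elements of the data are affine and $1$-Lipschitz in $\lambda$. Those of $A$ have modulus at most $1$, those of $c$ have modulus at most $2$, and $\|b(\lambda)\|=1$.*
2. *If each element of $A,b,c$ is changed by an arbitrary constant of modulus at most $\sigma$, then, for $U=10sn$,*

$$|S^U|\ge\Bigl(\frac{\sigma^{-3/2}}{C_s\,n^7}\Bigr)^s ,$$

*where $C_s$ depends only on $s$.*

Here $n=\sigma^{-o(1)}$, so the lower bound is $\sigma^{-3s/2+o(1)}$. Dividing $A,b,c$ by a common factor leaves $x$ and $u$ unchanged. Division by $n$ gives the normalization of (A), and division by $2$ gives that of (B).

Consequently, the exponent $3s/2$ in Theorem 2.4 cannot be lowered, whatever polynomial in $n$ and $L$ is allowed. Under (B), the best exponent lies between $3s/2$ and $3s/2+3$.

In the construction, the parameter in the matrix forces the program to compute the digits of $\lambda$. This distinguishes about $\sigma^{-1}$ intervals. In each interval the remainder of $\lambda$ is magnified and folded into about $\sigma^{-1/2}$ pieces.

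PROOF. Put $p=2^k$, $\beta_j=(2p)^{-j}$ and $\beta=\beta_k$. Let $H$ be the least integer with $4^H\ge32s(6p)^k$. Put $a=2^{-H}$ and $\kappa=\beta/(2a)$. Then

$$2s\,3^ka^2\le\beta/16, \tag{4.1}$$

and $\kappa^2<32s(3/(2p))^k\le1$ for large $k$.

*The construction.* The problem is the direct sum of $s$ identical blocks, each with its own scalar parameter. We describe one block and call its parameter $\lambda$. Its nonnegative variables are

- $t^j_i$ for $1\le j\le k$ and $0\le i<p$;
- $g^{lj}_{hi}$ for $1\le l<j\le k$ and $0\le h,i<p$;
- $z_0$, and $z_i^+,z_i^-$ for $1\le i\le H$.

We abbreviate $z_i=z_i^++z_i^-$ and

$$e^j_i=(\lambda-i\beta_j)t^j_i-\sum_{l<j}\beta_l\sum_hh\,g^{lj}_{hi}.$$

The constraints are

$$\sum_it^j_i=1,\qquad\sum_hg^{lj}_{hi}=t^j_i,\qquad\sum_ig^{lj}_{hi}=t^l_h, \tag{4.2}$$

$$0\le e^j_i\le\beta_jt^j_i/2, \tag{4.3}$$

$$\kappa z_0+\sum_j\beta_j\sum_ii\,t^j_i=\lambda, \tag{4.4}$$

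$$z_i^+-z_i^--z_{i-1}=-a2^{-i}\qquad(1\le i\le H). \tag{4.5}$$

Write (4.3) as equations with slack variables. To every equation add two nonnegative *penalty variables*, with coefficients $+1$ and $-1$.

Let $m,n$ be the dimensions of the whole problem. Then $2m\le n$, $2H\le n$ and $p^2\le n=O(k^24^k)$. Put

$$\theta=\frac{a^2}{10n},\qquad\sigma=\frac{\theta}{11sn}.$$

We minimize cost, so $c$ is the negative of the cost vector. The cost of variable $j$ is $\gamma_j+2\theta$. Here $\gamma_j=1$ for penalty variables, $\gamma_j=a2^{-i}$ for $z_i^\pm$, and $\gamma_j=0$ otherwise. Property 1 and the bound $\sigma\le2^{-k^2}$ are immediate.

Fix a perturbation as in property 2. The perturbed costs lie in $[\gamma_j+\theta,\gamma_j+3\theta]$.

For digits $\delta_1,\dots,\delta_k\in\{0,\dots,p-1\}$, the corresponding *window* consists of the numbers

$$\lambda=\sum_j\delta_j\beta_j+\zeta,\qquad0\le\zeta\le\beta/2 .$$

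By backward induction on $j$, the remainder $r_j=\lambda-\sum_{l\le j}\delta_l\beta_l$ lies in $[0,\beta_j/2]$. A *box* is a product of $s$ windows. From now on the vector-parameter lies in a box.

*Step 1. Bounds on optimal solutions.* The unperturbed constraints have the following solution, in which all penalty variables vanish. Let $t^j$ indicate the digit $\delta_j$, and let $g^{lj}_{hi}=t^l_ht^j_i$. Let $z_0=\zeta/\kappa\in[0,a]$ and $z_i=|z_{i-1}-a2^{-i}|\le a2^{-i}$. All its elements are at most $1$, and $\gamma^Tx\le sa^2/3$.

In the perturbed equations this point leaves a residual of $\ell_1$-norm at most $n^2\sigma$. Any residual can be removed by penalty variables of total size at most twice its $\ell_1$-norm. Indeed, the obvious correction multiplies that norm by at most $m\sigma\le1/2$, and it can be repeated. The perturbed problem is therefore feasible and has rank $m$. Its optimal value is at most

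$$sa^2/3+3n\theta+4n^2\sigma\le sa^2 .$$

It follows that every optimal $x$ has $\|x\|_1\le sa^2/\theta=U$. It satisfies each unperturbed equation with error at most $\sigma(1+U)\le\theta$. Let $v$ be the sum of the absolute errors in the unperturbed equations when the penalty variables are omitted. Then

$$v\le sa^2+m\theta\le2sa^2 . \tag{4.6}$$

For every dual feasible $u$ of the minimization problem, the penalty columns give $\|u\|\le1+3\theta+m\sigma\|u\|$. Hence $\|u\|\le2$. If $A_j$ denotes the unperturbed column, the reduced cost of variable $j$ has the form

$$\gamma_j-A_j^Tu+\theta_j,\qquad0\le\theta_j\le4\theta . \tag{4.7}$$

In particular, optimal bases exist, and all of them belong to $S^U$.

*Step 2. Optimal solutions determine the digits.* For an optimal $x$ and one block, put $\mu_j=\beta_j\sum_i|i-\delta_j|\,t^j_i$. We have the identity

$$e^j_i=\bigl(r_j+(\delta_j-i)\beta_j\bigr)t^j_i+\sum_{l<j}\beta_l\Bigl[\sum_h(\delta_l-h)g^{lj}_{hi}+\delta_l\Bigl(t^j_i-\sum_hg^{lj}_{hi}\Bigr)\Bigr].$$

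The first term lies at distance at least $|i-\delta_j|\beta_jt^j_i/2$ from the interval $[0,\beta_jt_i^j/2]$. Since $p\beta_l\le1/2$, the moduli of the second terms, summed over $i$, are at most $\sum_{l<j}\mu_l$ plus the errors in (4.2). Adding the errors in (4.3), we obtain

$$\mu_j/2\le v+\sum_{l<j}\mu_l .$$

By induction, together with (4.1) and (4.6),

$$v+\sum_j\mu_j\le3^kv\le\beta/16 .$$

Thus $\sum_{i\ne\delta_j}t^j_i\le1/16$, and so

$$t^j_{\delta_j}>1/2>t^j_i\qquad(i\ne\delta_j). \tag{4.8}$$

Moreover, the sum in (4.4) differs from $\sum_j\delta_j\beta_j$ by at most $v+\sum_j\mu_j$. Therefore $|\kappa z_0-\zeta|\le\beta/8$, and

$$z_0\le a/4\ \text{ if }\zeta=0,\qquad z_0\ge3a/4\ \text{ if }\zeta=\beta/2 . \tag{4.9}$$

*Step 3. Every target is attained in every box.* Call the odd multiples of $a^2/2$ in $(0,a)$ *midpoints*. Select every second midpoint in $(a/4,3a/4)$; there are $2^{H-2}$ of these. A *target* $\tau$ is a vector of $s$ selected midpoints. Write $Z(x)\in E^s$ for the vector of the $z_0$-elements of the blocks.

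Fix a box and a target, and let $\Pi$ be the coordinatewise projection onto the box. The set $X(\lambda)$ of optimal solutions is nonempty, convex, and contained in $\{x\ge0:\|x\|_1\le U\}$. It has a closed graph, because the dual solutions are bounded. By Kakutani's theorem, the map

$$(\lambda,x)\mapsto\{\Pi(\lambda-Z(x)+\tau)\}\times X(\lambda)$$

has a fixed point.

If an element of $Z(x)$ exceeded the corresponding element of $\tau$ there, that parameter would lie at the lower end of its window. This contradicts (4.9). The opposite inequality is excluded in the same way. So some $\lambda$ in the box has an optimal solution with $Z(x)=\tau$. Assign to the pair (box, target) one optimal basis for this $\lambda$.

*Step 4. A basis is assigned to only one target.* Let $\rho$ be optimal for $\lambda$. In one block, let $u_i$ be its multipliers for (4.5), and put $u_{H+1}=0$. By (4.7), the reduced costs of $z_i^\pm$ are

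$$a2^{-i}\mp u_i+u_{i+1}+\theta_i^\pm\ge0 .$$

Hence $|u_i|\le a2^{-i}+4\theta+|u_{i+1}|$, which gives $|u_{i+1}|\le a2^{-i}-a^2+4H\theta$ for $0\le i\le H$.

The two reduced costs therefore have sum at least $2(a^2-4H\theta)>0$. Choose $\epsilon_i=\pm1$ so that $z_i^{-\epsilon_i}$ has positive reduced cost. The penalty variables of (4.5) also have positive reduced costs, since $|u_i|<1$. All these variables are nonbasic, and they vanish in every optimal solution for $\lambda$.

Consequently, every such solution has $z_0\in J(\epsilon)$. Here $J(\epsilon)$ is the interval of all $z_0$ for which there exist $z_1,\dots,z_H\ge0$ with

$$|\epsilon_iz_i-z_{i-1}+a2^{-i}|\le\theta\qquad(1\le i\le H). \tag{4.10}$$

We claim that $J(\epsilon)$ contains at most one midpoint. Starting from a midpoint $\bar z_0=z_0$, put $\bar z_i=|\bar z_{i-1}-a2^{-i}|$. Each $\bar z_i$ is an odd multiple of $a^2/2$ in $(0,a2^{-i})$, so $\bar z_H=a^2/2$.

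Since $H\theta<a^2/2$, induction in (4.10) shows that $\epsilon_i$ is the sign of $\bar z_{i-1}-a2^{-i}$ and that $|z_i-\bar z_i|\le i\theta$. The recursion $\bar z_{i-1}=a2^{-i}+\epsilon_i\bar z_i$ then recovers $\bar z_0$ from $\epsilon$. This proves the claim.

Now let $\rho$ be assigned at $\lambda$ and at $\lambda'$, with signs $\epsilon$ and $\epsilon'$ in the given block. The variables $z_i^{-\epsilon_i}$ and $z_i^{-\epsilon_i'}$ are all nonbasic. The basic solution at $\lambda$ therefore has $z_0\in J(\epsilon)\cap J(\epsilon')$.

So $J(\epsilon)\cup J(\epsilon')$ is an interval. It contains at most two midpoints, and it contains the corresponding elements of both targets. These elements are thus equal or consecutive midpoints. Selected midpoints are never consecutive, so they are equal. This holds in every block.

*Step 5. A basis is assigned to few boxes.* For a fixed basis, Cramer's rule gives each $t^j_i$ as $P/Q$, where $P$ and $Q$ are polynomials in $\lambda$ of degree at most $m$. By (4.8), the signs of the $skp$ polynomials $(2P-Q)Q$ at an assigned parameter are nonzero and determine the box.

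Warren's theorem [18] states that $\nu\ge s$ polynomials of degree at most $D$ in $s$ variables have at most $(4eD\nu/s)^s$ sign vectors without zeros. A basis is therefore assigned to at most $(8emkp)^s\le(11n^2)^s$ boxes.

There are $(p^k2^{H-2})^s$ pairs (box, target). By Steps 4 and 5,

$$|S^U|\ge\Bigl(\frac{p^k\,2^{H-2}}{11n^2}\Bigr)^s .$$

Finally, $p^k>4^H/(128s\,6^k)$, $6^k\le n^{3/2}$, and $8^H=(110sn^2\sigma)^{-3/2}$. These give property 2. Q.E.D.
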